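\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Batched Weighted Average Algorithm Attains the Fast Rate on V-geometrically Ergodic Markov Data Exactly When There Is a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the V-geometrically ergodic Markov chains on which the batched weighted average algorithm, also known as aggregation with exponential weights, learns at the rate $1/n$. We treat Lipschitz losses with strongly convex conditional risk, which include the squared loss and the $L_1$-loss with a conditional density bounded below. If the chain has an $L_2$ spectral gap, as all reversible and all uniformly ergodic ones do, then a constant learning rate gives a sharp oracle inequality in expectation for every hypothesis space, prior and sample size. It involves no covering number, Bernstein condition, burn-in or factor $\ln n$. For $N$ hypotheses it gives the minimax rate $\tau\ln N/n$, where $\tau$ is the decorrelation time of the chain. If the observations have no spectral gap, then every constant learning rate has worst-case excess loss of order $1/\sqrt n$ on two hypotheses, and no schedule of learning rates attains $1/n$. The oracle inequality is robust to bounded noise that acts on each example separately, but not to noise that sees the whole sample.
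\end{abstract}

\section{Introduction}
Averaging many hypotheses is widely believed to overfit less than selecting one. The batched weighted average (BWA) algorithm is the simplest form of this idea. It fixes $\alpha<1$, multiplies the prior weight of each hypothesis by $\alpha$ to the power of its total training loss, and predicts with the weighted mean.

Cuong, Ho and Dinh \cite{chd} proposed this algorithm as a replacement for empirical risk minimization (ERM) when the data form a V-geometrically ergodic Markov chain, and proved that it is consistent and robust. Their proof goes through uniform convergence. It therefore requires a finite covering number and does not separate averaging from ERM. For independent and identically distributed (IID) data, a separation in the worst case was proved only recently. H{\o}gsgaard, Rebeschini and Wegel \cite{hrw}, answering a question of Lecu\'e and Mendelson \cite{lm}, showed that a suitable constant $\alpha$ gives expected excess squared loss $O(\ln N/n)$ on any $N$ hypotheses. ERM can incur order $1/\sqrt n$ on two.

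In this paper, we find the Markov chains for which this advantage persists. Geometric ergodicity turns out to be insufficient, and the exact condition is a spectral gap in $L_2$. When there is a gap and $\ln(1/\alpha)$ is below a threshold that does not depend on $n$ or on the hypothesis space, the output $\ov h_n$ satisfies
\[
\E\, l(\ov h_n)\;\le\;\inf_{\nu}\left\{\int l(h)\,\nu(dh)+\frac{\KL(\nu\|\mu)}{n\ln(1/\alpha)}\right\}\qquad\text{for all } n\ge1,
\]
where $l$ is the expected loss and $\mu$ is the prior (Theorem \ref{thm:main}). The dependence in the data enters only through the admissible range of $\alpha$, and the resulting rate is minimax optimal (Theorem \ref{thm:minimax}). When there is no gap, every fixed $\alpha$ has the worst-case rate $1/\sqrt n$, and tuning $\alpha$ with $n$ cannot restore $1/n$ (Theorem \ref{thm:dichotomy}). This failure occurs for each individual chain without a gap.

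The main step is to bound the generalization gap by the variance of the predictions under the final weights, which is the amount that averaging gains. That variance may be tiny, so the bound must have no additive error. The usual blocking argument leaves such an error, and it cannot tell chains with a gap from chains without one. We instead exchange the data with an independent copy between simultaneous regeneration times. We then separate the interaction of a regeneration block with itself, which the spectral gap controls, from its interaction with independent data.

We also study robustness. The oracle inequality changes by at most the range of the noise if the noise on an example does not depend on the other examples. Without this restriction, noise of range $O(\ln n/n)$ destroys the fast rate even for IID data.

Our setting is narrower than that of \cite{chd} in some respects. We take the chain to be stationary, we assume curvature of the conditional risk, and our bounds hold in expectation. The last two restrictions are already needed for IID data: the minimax rate for classification is of order $1/\sqrt n$, and the algorithm is suboptimal with constant probability \cite{lm}.

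\section{Related Work}
The BWA algorithm is the last iterate of the online algorithm of Kivinen and Warmuth \cite{kw}. Freund, Mansour and Schapire \cite{fms} studied how exponential weighting protects a classifier against overfitting. For IID data the optimal aggregation rate is $\ln N/n$ \cite{tsy}. It is attained by averaging all the iterates of the online algorithm, and it is out of reach for rules that select one hypothesis \cite{jrt}. Sharp oracle inequalities for the last iterate were proved for fixed designs by Leung and Barron \cite{lb} and Dalalyan and Tsybakov \cite{dt}, and for IID random designs in \cite{hrw}. We take from these works the idea of paying for the generalization gap with the gain in Jensen's inequality. The closest result to ours is \cite{hrw}. Theorem \ref{thm:main} recovers its rate for the squared loss, with a worse constant, as the case $\tau=1$.

For dependent data, PAC-Bayesian analyses of exponential weights give the rate $1/\sqrt n$ in general and faster rates under a margin (Bernstein) condition \cite{aw,alw}. Such a condition fails when two distant hypotheses are nearly tied, which is when averaging is useful. Agarwal and Duchi \cite{ad} analyze averaged iterates of online algorithms, and Mohri and Rostamizadeh \cite{mr} analyze stable algorithms by leaving out blocks. Both incur additive mixing terms. Ziemann et al.\ \cite{ztpm} obtain sharp rates for least squares after a burn-in, for convex or realizable classes that satisfy a norm comparison, and point to the star estimator for other classes. Banerjee and Alquier \cite{ba} apply concentration for regenerative processes to learning. We know of no earlier proof of the rate $\ln N/n$ for the unmodified algorithm on Markov data with arbitrary hypotheses, and of no earlier necessary condition on the chain.

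Our proof uses the splitting construction of Nummelin \cite{num} and Athreya and Ney \cite{an}. Reversible geometrically ergodic chains have a spectral gap \cite{rr}, while nonreversible ones may not \cite{km}. The latter fact rests on examples of geometrically ergodic chains for which the central limit theorem fails for some square integrable function \cite{hag}.

\section{Preliminaries}
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{V-geometric Ergodicity and the Spectral Gap}
Let $(Z_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and stationary distribution $\pi$. We write $\|\cdot\|$ for $L_2$ norms, $\Pi f=\int f\,d\pi$, and $\|P_1-P_2\|_{TV}=2\sup_A|P_1(A)-P_2(A)|$.

\begin{definition}
The chain is V-geometrically ergodic if there are a measurable $V\ge1$ and constants $\gamma\ge1$, $\rho\in(0,1)$, $B<\infty$ with $\int V d\pi<B$ and
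$\|P^k(z,\cdot)-\pi\|_{TV}\le\gamma\rho^kV(z)$ for all $z$ and $k\ge1$.
\end{definition}

\begin{definition}
Let
\[
\beta(k)=\frac12\int\|P^k(z,\cdot)-\pi\|_{TV}\,\pi(dz),\qquad \lambda(k)=\|P^k-\Pi\|_{L_2(\pi)\to L_2(\pi)}.
\]
The chain has a spectral gap if $\lambda(k)<1$ for some $k$. Its decorrelation time is
\[
\tau=\min\{k\ge1:\ \lambda(k)\le1/2,\ \beta(k)\le1/128\}.
\]
\end{definition}

A V-geometrically ergodic chain has $\beta(k)\le\gamma B\rho^k$. Since $\lambda$ is submultiplicative, such a chain has $\tau<\infty$ if and only if it has a spectral gap. If it is also reversible or uniformly ergodic ($V\equiv1$), then
\begin{equation}\label{eq:tau}
\tau\le\left\lceil\frac{\ln(128\gamma B)}{\ln(1/\rho)}\right\rceil .
\end{equation}
Indeed, in the reversible case $\langle f,P^{2k}f\rangle=O(\rho^{2k})$ for bounded centered $f$. So the spectral measure of $f$ lies in $[-\rho,\rho]$, and $\lambda(k)\le\rho^k$. In the uniformly ergodic case, interpolation between $L_1$ and $L_\infty$ gives $\lambda(k)\le(2\gamma\rho^k)^{1/2}$.

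\subsection{Settings}
The example $(X_i,Y_i)$ is a fixed measurable function of $Z_i$. This covers $Z_i=(X_i,Y_i)$ as well as hidden Markov models. The hypothesis space $\mc H$ is any measurable space of functions such that $(h,x)\mapsto h(x)\in[0,1]$ is jointly measurable. It carries a prior probability measure $\mu$.

The loss $\ell(a,y)$ is bounded, measurable, and $1$-Lipschitz in $a\in[0,1]$. Write
\[
l(h)=\E\,\ell(h(X_1),Y_1),\qquad r_x(a)=\E[\ell(a,Y_1)\mid X_1=x].
\]
Our curvature assumption is that for some $\kappa\in(0,1]$ and almost every $x$,
\begin{equation}\tag{A}
a\mapsto r_x(a)-\kappa a^2\ \text{ is convex on }[0,1].
\end{equation}
For the $L_1$-loss $|a-y|$, the second derivative of $r_x$ is twice the conditional law of $Y_1$. Thus (A) holds when that law dominates $\kappa$ times Lebesgue measure on $[0,1]$. Note that (A) says nothing about $\mc H$.

For a probability measure $\nu$ on $\mc H$, let $\ov h_\nu=\int h\,d\nu$ and
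\[
W(\nu)=\int\|h-\ov h_\nu\|^2\,\nu(dh)=\frac12\iint\|h-g\|^2\,\nu(dh)\nu(dg).
\]
Jensen's inequality and (A) give
\begin{equation}\label{eq:jensen}
l(\ov h_\nu)\le\int l\,d\nu-\kappa W(\nu).
\end{equation}

\subsection{Simultaneous Regeneration of Two Copies}\label{sec:regen}
In this subsection we assume $\tau<\infty$ and put $m=2\tau$.

\begin{lemma}\label{lem:minor}
There are measurable functions $s_1,s_2$ with values in $[0,1]$ such that $P^m(z,dz')\ge s_1(z)s_2(z')\pi(dz')$ and $\int(1-s_j)\,d\pi\le1/64$ for $j=1,2$.
\end{lemma}

\begin{proof}
Take the density, with respect to $\pi\otimes\pi$, of the absolutely continuous part of the law of $(Z_0,Z_\tau)$, and let $q$ be its minimum with $1$. Then $\iint(1-q)\,d\pi d\pi\le\beta(\tau)$, and $P^\tau(z,dz')\ge q(z,z')\pi(dz')$ for almost every $z$. Put
\[
u_1(z)=\int(1-q(z,y))\,\pi(dy),\qquad u_2(z')=\int(1-q(y,z'))\,\pi(dy).
\]
Since $ab\ge a+b-1$ on $[0,1]^2$,
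\[
\int q(z,y)q(y,z')\,\pi(dy)\ge(1-u_1(z)-u_2(z'))_+\ge(1-2u_1(z))_+(1-2u_2(z'))_+ .
\]
The second step uses $4u_1u_2\le u_1+u_2$ for $u_1,u_2\le1/2$. Take $s_j=(1-2u_j)_+$, and set $s_1=0$ on the exceptional null set. \qed
\end{proof}

Let $(Z_i')$ be an independent copy of the chain. The pairs $U_k=(Z_{km},Z'_{km})$ form a chain with kernel $P^m\otimes P^m=K_0+K_1$, where
\[
K_1(u,du')=(s_1\otimes s_1)(u)\,(s_2\otimes s_2)(u')\,(\pi\otimes\pi)(du').
\]
By Lemma \ref{lem:minor}, $K_0$ is a nonnegative kernel. We generate $(U_k)$ together with indicators $I_k\in\{0,1\}$ that record whether the step from $U_k$ to $U_{k+1}$ used $K_0$ or $K_1$. We call $k$ a \emph{cut} if $I_k=1$.

\emph{Segment $k$} consists of the times $km<i\le(k+1)m$. By the Markov property, we can realize the first copy on segment $k$ as $\Psi(Z_{km},Z_{(k+1)m},\omega_k)$ and the second as $\Psi(Z'_{km},Z'_{(k+1)m},\omega'_k)$. Here $\Psi$ is one measurable map, and the $\omega_k,\omega_k'$ are IID uniform variables independent of $(U,I)$.

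\begin{lemma}\label{lem:regen}
Let $p<q$ be integers and $D=q-p$.
\begin{enumerate}
\item[(a)] $\Prob(I_p=I_q=1)\ge7/8$.
\item[(b)] Given $I_p=I_q=1$, the inner variables $(U_k)_{p<k\le q}$, $(I_k,\omega_k,\omega_k')_{p<k<q}$ are independent of all the other $U_k,I_k,\omega_k,\omega'_k$. Their law is invariant under exchanging the two copies.
\item[(c)] If $G$ and $G'$ are nonnegative functions of the two copies on segments $p$ and $q$ respectively, then
\[
\E\big[GG'\,\one\{\text{at most three cuts lie in }(p,q)\}\big]\le16D^32^{-D}\|G\|\,\|G'\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\Pi\otimes\Pi-K_1$ has a kernel with values in $[0,1]$ and integral at most $4/64$. This integral is $\Prob(I_k=0)$, which proves (a). Part (b) holds because $K_1$ has product form and because $K_0$, $K_1$ and both factors of $K_1$ are symmetric in the two copies.

For (c), the Hilbert--Schmidt norm of $\Pi\otimes\Pi-K_1$ is at most $1/4$. Decomposing each factor of the tensor product into constants and centered functions gives $\|P^m\otimes P^m-\Pi\otimes\Pi\|\le\lambda(m)\le1/4$. Hence $\|K_0\|\le1/2$, and clearly $\|K_1\|\le1$. Let $g(u)=\E[G\mid U_{p+1}=u]$ and $g'(u)=\E[G'\mid U_q=u]$. A given pattern $(e_k)_{p<k<q}$ of indicators contributes $\langle g,K_{e_{p+1}}\cdots K_{e_{q-1}}g'\rangle$. At most $D^3$ patterns have at most three cuts, and each has at least $D-4$ factors $K_0$. \qed
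\end{proof}

The segments strictly between $p$ and $q$ are functions of the inner variables. The segments outside $[p,q]$ are functions of the other variables. Segments $p$ and $q$ depend on both. By (c), there are almost surely infinitely many cuts in each direction.

\section{The Batched Weighted Average Algorithm}
Fix $\alpha\in(0,1)$ and call $\eta=\ln(1/\alpha)$ the learning rate. Given $n$ examples, the BWA algorithm computes
\[
\nu_n(dh)\propto\exp\Big(-\eta\sum_{i=1}^n\ell(h(X_i),Y_i)\Big)\mu(dh)\qquad\text{and returns}\qquad\ov h_n=\int h\,d\nu_n.
\]

We will compare $\nu_n$ with the weights obtained by omitting some examples. Each example changes the log-odds of two hypotheses by at most $\eta$. So if $\nu$ and $\nu'$ are computed from sets that differ in at most $k$ examples, then
\begin{equation}\label{eq:crude}
\nu\le e^{\eta k}\nu'\qquad\text{and}\qquad W(\nu)\le e^{\eta k}W(\nu').
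\end{equation}
The second inequality follows from the first because the mean minimizes the mean squared distance. The next lemma is a finer comparison.

\begin{lemma}\label{lem:tilt}
Let $w,\wt w$ be positive probability densities with respect to a probability measure $\nu$, and let $\phi$ be bounded. Then
\[
\Big|\int\phi\,(w-\wt w)\,d\nu\Big|\le\frac12\iint|\phi(h)-\phi(g)|\,\Big|\ln\frac{w(h)\wt w(g)}{w(g)\wt w(h)}\Big|\,w(h)\wt w(g)\,\nu(dh)\nu(dg).
\]
\end{lemma}

\begin{proof}
The integral on the left equals
\[
\frac12\iint(\phi(h)-\phi(g))\big(w(h)\wt w(g)-w(g)\wt w(h)\big)\,\nu(dh)\nu(dg).
\]
Apply $|a-b|\le|\ln a-\ln b|\,(a+b)/2$ and use the symmetry in $h$ and $g$. \qed
\end{proof}

\section{Generalization Bound for BWA Algorithm}\label{sec:gen}
For the next two lemmas we use the construction of Section \ref{sec:regen} and assume $\eta\tau\le1/80$, that is, $\eta m\le1/40$.

For $p<q$, let $E_{p,q}$ be the event that $p$ and $q$ are cuts and that exactly two or three cuts lie strictly between them. Let $J_{p,q}$ be the set of $i\in\{1,\dots,n\}$ in the segments strictly between $p$ and $q$, and let $n_{p,q}=|J_{p,q}|$. For a function $f$ of $x$ with $|f|\le1$, define
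\[
F_{p,q}(f)=\sum_{i\in J_{p,q}}\big(|f(X_i)|+|f(X_i')|\big),\qquad
\Gamma_{p,q}(f)=\E\big[\one_{E_{p,q}}\,\psi(F_{p,q}(f))\big],
\]
where $\psi(t)=t^2e^{2\eta t}$. The first lemma controls the interaction of a block with itself. Its bound is proportional to $\|f\|^2$ even when $f$ lives on states that occur only in very long blocks.

\begin{lemma}\label{lem:self}
For every such $f$, we have $\sum_{p<q}\Gamma_{p,q}(f)\le Cmn\|f\|^2$.
\end{lemma}

\begin{proof}
Let $G_k$ be the sum of $|f(X_i)|+|f(X_i')|$ over the $i\in\{1,\dots,n\}$ in segment $k$. Then $G_k\le2m$ and $\sum_k\|G_k\|^2\le4mn\|f\|^2$.

Expand $F_{p,q}(f)^j$ for $j\ge2$. In each monomial, single out one factor of smallest index and another of largest index. This gives
\[
F_{p,q}(f)^j\le j(j-1)\sum_{p<k\le k'<q}G_kG_{k'}\,\big(2m(k'-k+1)\big)^{j-2}.
\]
The power series of $\psi$ has nonnegative coefficients and starts at degree two, and $\psi''(t)\le2e^{6\eta t}$. Hence
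\[
\psi(F_{p,q}(f))\le2\sum_{p<k\le k'<q}G_kG_{k'}\,e^{0.3(k'-k+1)}.
\]

Fix $k\le k'$. At most eight of the events $E_{p,q}$ with $p<k\le k'<q$ occur, since $p$ must be one of the four cuts preceding $k$, and $q$ must be the third or fourth cut after $p$. None occurs if $(k,k')$ contains more than three cuts. By Lemma \ref{lem:regen}(c),
\[
\sum_{p<q}\Gamma_{p,q}(f)\le C\sum_{D\ge0}(D+1)^32^{-D}e^{0.3D}\sum_k\|G_k\|\,\|G_{k+D}\|\le C\sum_k\|G_k\|^2,
\]
because $0.3<\ln2$. \qed
\end{proof}

We now bound the generalization gap. For use in Section \ref{sec:robust}, we allow the loss to depend on the time and on the whole state.

\begin{lemma}\label{lem:gap}
Let $\ell_i(h,z)$ be bounded measurable functions such that $|\ell_i(h,z)-\ell_i(g,z)|\le|h(x)-g(x)|$, where $x$ is the observation in state $z$. Let $l_i(h)=\int\ell_i(h,z)\pi(dz)$ and $\nu_n\propto\exp(-\eta\sum_{i=1}^n\ell_i(h,Z_i))\,\mu$. If $\eta\tau\le1/80$, then
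\[
\E\int\frac1n\sum_{i=1}^n\big(l_i(h)-\ell_i(h,Z_i)\big)\,\nu_n(dh)\le C_0\,\eta\tau\,\E W(\nu_n),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Denote the left side by $\mc G$.

\emph{Step 1: exchanging the copies.} Assign each segment $k$ to the pair $(p,q)$, where $p$ is the second cut strictly before $k$ and $q$ is the second cut strictly after $k$. A pair receives segments only on $E_{p,q}$. On that event, let $p'$ and $q'$ be the first and last cuts in $(p,q)$. All segments assigned to $(p,q)$ lie strictly between $p'$ and $q'$.

Let $\phi_{p,q}(h)$ be the sum of $\ell_i(h,Z_i')-\ell_i(h,Z_i)$ over the $i\in\{1,\dots,n\}$ in the segments assigned to $(p,q)$. The second copy is independent of $\nu_n$, so
\[
n\mc G=\sum_{p<q}\E\int\phi_{p,q}\,d\nu_n.
\]

Fix $p<q$ and drop these subscripts from $\phi$, $F$ and $\Gamma$. On $E_{p,q}$, let $\wt\nu$ be the weights computed without the segments in $[p',q']$. Condition on $I_p,\dots,I_q$ and exchange the two copies in the inner variables of the pair $(p',q')$. By Lemma \ref{lem:regen}(b), this preserves the law. It leaves $\wt\nu$ unchanged and reverses the sign of $\phi$. Therefore
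\begin{equation}\label{eq:swap}
\E\Big[\one_{E_{p,q}}\int\phi\,d\wt\nu\Big]=0.
\end{equation}

\emph{Step 2: decoupling.} Let $\nu^\circ$ be the weights computed without the segments in $[p,q]$. On $E_{p,q}$, write $\nu_n=w\nu^\circ$ and $\wt\nu=\wt w\nu^\circ$. Since $[p',q']\subset(p,q)$,
\[
|\phi(h)-\phi(g)|\le F(h-g),\qquad\Big|\ln\frac{w(h)\wt w(g)}{w(g)\wt w(h)}\Big|\le\eta F(h-g).
\]
Segments $p$ and $q$ contain at most $2m$ examples, and $\int w^{-1}d\nu^\circ\ge1$. So
\[
w(h)\le\int\frac{w(h)}{w(h')}\,\nu^\circ(dh')\le e^{2\eta m}\int e^{\eta F(h-h')}\,\nu^\circ(dh'),
\]
and the same bound holds for $\wt w$. Insert these bounds in Lemma \ref{lem:tilt}, and use $a^2e^{\eta b+\eta c}\le\psi(a)+\psi(b)+\psi(c)$ for $a,b,c\ge0$. As $\frac32e^{4\eta m}\le2$, we get
\[
\int\phi\,d\nu_n-\int\phi\,d\wt\nu\le2\eta\iint\psi(F(h-g))\,\nu^\circ(dh)\nu^\circ(dg).
\]

Let $\E^*$ denote expectation given $I_p=I_q=1$. Under this conditioning, $\nu^\circ$ is independent of the inner variables of $(p,q)$, which determine $F$ and $\one_{E_{p,q}}$. Together with \eqref{eq:swap}, this gives
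\begin{equation}\label{eq:decoupled}
\E\int\phi\,d\nu_n\le2\eta\,\E^*\iint\Gamma(h-g)\,\nu^\circ(dh)\nu^\circ(dg).
\end{equation}

\emph{Step 3: returning to the final weights.} We cannot yet sum with Lemma \ref{lem:self}, because $\nu^\circ$ depends on $(p,q)$. We therefore put the inner segments back. They are now conditioned only on $I_p=I_q=1$, and $\Gamma$ is a deterministic functional.

Let $\nu'=w'\nu^\circ$ be the weights computed without segments $p$ and $q$ only. Since $F\le2n_{p,q}$,
\[
1-w'(h)\le\frac1{w'(h)}-1=\int\Big(\frac{w'(h')}{w'(h)}-1\Big)\nu^\circ(dh')\le u(h),
\]
where $u(h)=\eta e^{2\eta n_{p,q}}\int F(h-h')\,\nu^\circ(dh')\ge0$. It follows that $1\le w'(h)w'(g)+u(h)+u(g)$. By \eqref{eq:crude}, $\nu'\otimes\nu'\le2\,\nu_n\otimes\nu_n$. Thus
\begin{equation}\label{eq:back}
\iint\Gamma(h-g)\,d\nu^\circ d\nu^\circ\le2\iint\Gamma(h-g)\,d\nu_nd\nu_n+2\iint\Gamma(h-g)\,u(h)\,d\nu^\circ d\nu^\circ.
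\end{equation}

For a fixed $f$, the Cauchy--Schwarz inequality and Lemma \ref{lem:regen}(a) give
\[
\Gamma(f)\le4n_{p,q}^2e^{4\eta n_{p,q}}\,\Prob(E_{p,q})^{1/2}\|f\|,\qquad\E^*F(f)\le4n_{p,q}\|f\|.
\]
Moreover, by \eqref{eq:crude},
\[
\iiint\|h-g\|\,\|h-h'\|\,d\nu^\circ d\nu^\circ d\nu^\circ\le2W(\nu^\circ)\le2e^{\eta(n_{p,q}+2m)}W(\nu_n).
\]
Use once more the independence of $\nu^\circ$ and $F$ under $\E^*$, and the bound $\E^*\le\frac87\E$ for nonnegative variables. The $\E^*$-expectation of the last term of \eqref{eq:back} is then at most $C\delta_{p,q}\,\E W(\nu_n)$, where
\[
\delta_{p,q}=\eta\,n_{p,q}^3\,e^{7\eta n_{p,q}}\,\Prob(E_{p,q})^{1/2}.
\]

\emph{Step 4: summation.} If $q-p=D$, then $n_{p,q}\le mD$, and $\Prob(E_{p,q})\le16D^32^{-D}$ by Lemma \ref{lem:regen}(c). Also $\sum_{q-p=D}n_{p,q}\le nD$. Hence
\[
\sum_{p<q}\delta_{p,q}\le Cmn\sum_{D\ge1}D^{9/2}e^{7D/40}2^{-D/2}\le Cmn,
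\]
because $7/40<(\ln2)/2$. Combining \eqref{eq:decoupled}, \eqref{eq:back} and Lemma \ref{lem:self},
\[
n\mc G\le C\eta\,\E\iint\sum_{p<q}\Gamma_{p,q}(h-g)\,d\nu_nd\nu_n+C\eta mn\,\E W(\nu_n)\le C\eta mn\,\E W(\nu_n).
\]
Since $m=2\tau$, the lemma follows. \qed
\end{proof}

Let $c_0=\min\{1/80,\,1/C_0\}$. Lemma \ref{lem:gap} yields the following generalization bound.

\begin{theorem}\label{thm:main}
Let the data come from a stationary Markov chain with decorrelation time $\tau<\infty$, and assume (A). If $\eta=\ln(1/\alpha)\le c_0\kappa/\tau$, then for every $\mc H$, every prior $\mu$ and every $n\ge1$,
\[
\E\,l(\ov h_n)\le\inf_\nu\left\{\int l\,d\nu+\frac{\KL(\nu\|\mu)}{\eta n}\right\},
\]
where the infimum is over all probability measures on $\mc H$.
\end{theorem}

\begin{proof}
Let $l_S(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)$. By \eqref{eq:jensen} and Lemma \ref{lem:gap},
\[
\E\,l(\ov h_n)\le\E\int l_S\,d\nu_n+(C_0\eta\tau-\kappa)\,\E W(\nu_n)\le\E\int l_S\,d\nu_n.
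\]
The measure $\nu_n$ minimizes $\int l_S\,d\nu+\KL(\nu\|\mu)/(\eta n)$ over $\nu$, and $\KL\ge0$. So $\int l_S\,d\nu_n$ is at most the value of this functional at any fixed $\nu$. Take expectations and use $\E\,l_S=l$. \qed
\end{proof}

As in \cite{chd}, let $\gamma^*$ be the essential infimum of $l$ under $\mu$, and let $\mc V_\epsilon=\mu\{h:l(h)\le\gamma^*+\epsilon\}$. Taking $\nu$ to be a normalized restriction of $\mu$ gives the next corollary.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, $\E\,l(\ov h_n)-\gamma^*\le\epsilon$ whenever
\[
n\ge\frac{2}{\eta\epsilon}\ln\frac1{\mc V_{\epsilon/2}}.
\]
If $\mc H$ has $N$ elements and $\mu$ is uniform, then $\E\,l(\ov h_n)-\min_{\mc H}l\le\ln N/(\eta n)$.
\end{corollary}

Thus the prior volume of good hypotheses is the only property of $\mc H$ that matters. In comparison, the high-probability bound of \cite{chd} needs $n$ of order $\epsilon^{-4}$ times the squared logarithm of a covering number. For reversible and for uniformly ergodic chains, \eqref{eq:tau} gives an admissible $\alpha$ in terms of $\gamma$, $\rho$, $B$ and $\kappa$.

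With $\eta=c_0\kappa/\tau$, the bound for $N$ hypotheses is $\tau\ln N/(c_0\kappa n)$. A standard application of Assouad's method shows that no algorithm has a better dependence on $\tau$, $N$ and $n$.

\begin{theorem}\label{thm:minimax}
Let $T,d\ge1$ and $n\ge Td$ be integers. For the $L_1$-loss, there is a class of $2^d$ hypotheses with the following property. Every algorithm has expected excess loss at least $Td/(768n)$ on some reversible, uniformly ergodic chain that has $\tau\le T$ and satisfies (A) with $\kappa=1/2$.
\end{theorem}

\begin{proof}
Let $\epsilon^2=Td/(96n)$. For $s\in\{-1,1\}^d$, let $h_s(x)=1/2+\epsilon s_x$ on $\{1,\dots,d\}$. Under $\pi_s$, the observation $X$ is uniform. The target $Y$ is uniform on $[0,1]$ with probability $1/2$, and is Bernoulli with mean $h_s(X)$ otherwise. Then $r_x(a)=\frac12(a-h_s(x))^2+\text{const}$ on $[0,1]$.

At each step, the chain redraws its state from $\pi_s$ with probability $\min\{1,5/T\}$ and stays put otherwise. So $\lambda(T)$ and $\beta(T)$ are at most $e^{-5}<1/128$. The expected number of draws is at most $6n/T$.

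Reveal the times of the draws to the algorithm. If $s$ and $s'$ differ in one coordinate, the divergence between the two laws of the data is at most $\frac{6n}T\cdot\frac1{2d}\cdot16\epsilon^2=\frac12$. By Pinsker's inequality, any guess of $s_x$ is wrong with probability at least $1/4$ when $s$ is uniform. Guess $s_x$ by comparing the prediction at $x$ with $1/2$. A wrong guess adds at least $\epsilon^2/(2d)$ to the excess loss. Hence the average excess loss is at least $\epsilon^2/8$. \qed
\end{proof}

\section{Necessity of the Spectral Gap}\label{sec:nec}
We now show that the spectral gap cannot be weakened. All chains in this section are stationary and V-geometrically ergodic. For a bounded function $f$ of the state, let
\[
\sigma^2(f)=\Var f(Z_0)+2\sum_{k\ge1}\Cov(f(Z_0),f(Z_k)).
\]
The $k$th covariance is at most $2\beta(k)\|f\|_\infty^2$ in absolute value. Hence $\Var\sum_{i=1}^nf(Z_i)=O(n\|f\|_\infty^2)$, and $\sigma^2$ is continuous under bounded almost sure convergence. We also use the central limit theorem for bounded stationary sequences with summable mixing coefficients \cite{ibr}: if $\Pi f=0$ and $\sigma^2(f)>0$, then $n^{-1/2}\sum_{i=1}^nf(Z_i)$ converges in law to a centered Gaussian with variance $\sigma^2(f)$.

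\begin{lemma}\label{lem:variance}
If the chain has no spectral gap, then $\sigma^2(f)/\|f\|^2$ is unbounded over the nonzero bounded centered functions $f$.
\end{lemma}

\begin{proof}
Suppose the ratio is at most $\Lambda$. Then $\sigma^2(f)\le\Lambda\|f\|^2$ for every bounded $f$. Let $A_k^+-A_k^-$ be the Jordan decomposition of the law of $(Z_0,Z_k)$ minus $\pi\otimes\pi$, and write $A_k^\pm(f)=\int f\otimes f\,dA_k^\pm$.

The measure $A_k^-$ has a density in $[0,1]$ with respect to $\pi\otimes\pi$ and mass at most $\beta(k)$. So $A_k^-(f)\le\beta(k)^{1/2}\|f\|^2$. For bounded $f\ge0$, we obtain
\[
\sum_{k\ge1}\big(A_k^+(f)+A_k^-(f)\big)\le M\|f\|^2,\qquad M=\frac\Lambda2+2\sum_{k\ge1}\beta(k)^{1/2}<\infty.
\]

Let $Q=P-\Pi$, so that $Q^k=P^k-\Pi$. For bounded complex $f,g$ of unit norm, the last bound applied to $|f|+|g|$ gives $\sum_{k\ge1}|\langle g,Q^kf\rangle|\le4M$. Hence $\|\sum_{k=1}^K\zeta^{-k}Q^k\|\le4M$ for every $K$ and every $\zeta$ with $|\zeta|=1$. If such a $\zeta$ were in the spectrum of $Q$, then $K$ would be in the spectrum of this sum, which is impossible for $K>4M$. Since $\|Q\|\le1$, the spectral radius of $Q$ is less than $1$. So $\lambda(k)\to0$, and the chain has a spectral gap. \qed
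\end{proof}

For the lower bound we need an upper limit on what averaging can gain. We assume that for some $\ov\kappa>0$, almost surely,
\begin{equation}\tag{B}
\begin{gathered}
\ell(\cdot,Y_1)\text{ is convex with right derivative }-1\text{ at }0,\\
\text{and }a\mapsto r_{X_1}(a)-\ov\kappa a^2\text{ is concave on }[0,1].
\end{gathered}
\end{equation}
Then $r_x$ is differentiable and $-1\le r_x'(a)\le-1+2\ov\kappa a$. The $L_1$-loss satisfies both (A) and (B) when $Y_1\in[0,1]$ has a conditional density between $\kappa$ and $\ov\kappa$.

Let $R_n(\eta,N)$ be the supremum of $\E\,l(\ov h_n)-\min_{\mc H}l$ over all classes $\mc H$ of $N$ hypotheses with the uniform prior. The chain is held fixed in this supremum.

\begin{lemma}\label{lem:slow}
Assume (B) and let $\eta_0>0$. Suppose that a bounded centered function $f$ of the observation satisfies $\eta_0\sigma^2(f)>12\ov\kappa\|f\|^2$. Then
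\[
\liminf_{n\to\infty}\ \inf_{\eta\ge\eta_0}\sqrt n\,R_n(\eta,2)>0.
\]
\end{lemma}

\begin{proof}
We first build two tied hypotheses whose loss difference is close to a multiple of $f$. Scale so that $|f|\le1$, and put $b=\Pi f_+=\Pi f_->0$. As $t\downarrow0$, we have $l(tf_\pm)=l(0)-tb+O(t^2)$. So there is $\theta=t+O(t^2)$ with $l(\theta f_-)=l(tf_+)$. By (B), the loss difference between $\theta f_-$ and $tf_+$, divided by $t$, tends to $f(X_1)$ boundedly and almost surely.

Let $\sigma^2$ be the asymptotic variance of this loss difference, and let $v=\|\theta f_--tf_+\|^2$. Then $\sigma^2/t^2\to\sigma^2(f)$ and $v/t^2\to\|f\|^2$. Fix $t\le1$ so small that
\[
\eta_0\sigma^2>12\ov\kappa v\qquad\text{and}\qquad\theta\le\min\{1,1/(8\ov\kappa)\}.
\]

Now break the tie. Let $g=tf_+$ and $h_u=(\theta-u)f_-$ for $0\le u\le u_n=2\sigma/(b\sqrt n)$, with $n$ so large that $u_n\le\theta$. Then $l(h_u)-l(g)\ge\frac34bu$ and $\|h_u-g\|^2\le v$. Put
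\[
S(u)=\sum_{i=1}^n\big(\ell(h_u(X_i),Y_i)-\ell(g(X_i),Y_i)\big).
\]
On the class $\{g,h_u\}$, the algorithm gives $h_u$ the weight $p(u)=(1+e^{\eta S(u)})^{-1}$. By the concavity in (B),
\begin{equation}\label{eq:two}
R_n(\eta,2)\ge\tfrac34bu\,\E p(u)-\ov\kappa v\,\E\big[p(u)(1-p(u))\big].
\end{equation}
We integrate this inequality over $u\in[0,u_n]$. All estimates below are uniform in $\eta\ge\eta_0$.

For the first term, note that $S(u)\le S(0)+u\sum_if_-(X_i)$. Take $u=x\sigma/(b\sqrt n)$. The central limit theorem and the law of large numbers give $\liminf_n\E p(u)\ge\Phi(-x)$, where $\Phi$ is the standard normal distribution function. Since $\int_0^2x\Phi(-x)\,dx>2/9$, Fatou's lemma yields
\[
\liminf_n\ n\int_0^{u_n}\tfrac34bu\,\E p(u)\,du\ge\frac{\sigma^2}{6b}.
\]

For the second term, $S$ is convex. Its right derivative at $0$ is the sum over $i$ of a bounded function of $Z_i$ with mean at least $3b/4$. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $S'\ge nb/2$ throughout $[0,u_n]$. On that event, $-p'=\eta S'p(1-p)$ implies $\int_0^{u_n}p(1-p)\,du\le2/(\eta_0nb)$. The complementary event contributes $O(u_n/n)=o(1/n)$.

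Therefore $n\,u_nR_n(\eta,2)\ge(\sigma^2-12\ov\kappa v/\eta_0)/(6b)-o(1)$. The constant on the right is positive, and $nu_n=2\sigma\sqrt n/b$. \qed
\end{proof}

Combining these lemmas with Theorem \ref{thm:main} gives the characterization.

\begin{theorem}\label{thm:dichotomy}
Let $(X_i)$ be a stationary V-geometrically ergodic Markov chain. Given this chain, let the $Y_i$ be drawn independently from a fixed kernel at $X_i$, and assume (A) and (B).
\begin{enumerate}
\item[(i)] If $(X_i)$ has a spectral gap, then every sufficiently small $\eta>0$ satisfies
\[
R_n(\eta,N)\le\frac{\ln N}{\eta n}\qquad\text{for all $n$ and $N$}.
\]
\item[(ii)] If $(X_i)$ has no spectral gap, then $R_n(\eta,2)=\Theta(1/\sqrt n)$ for every fixed $\eta>0$. Moreover,
\[
n\inf_{\eta>0}R_n(\eta,2)\to\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The chain $Z_i=(X_i,Y_i)$ is V-geometrically ergodic and has the same $\beta(k)$ and $\lambda(k)$ as $(X_i)$ for $k\ge1$. So (i) is Corollary \ref{cor:main}.

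In case (ii), Lemma \ref{lem:variance} applied to $(X_i)$ shows that Lemma \ref{lem:slow} applies for every $\eta_0>0$. This gives the lower bound of order $1/\sqrt n$. For the matching upper bound, take two hypotheses with expected loss difference $\Delta\ge0$ and total training loss difference $S$. The excess loss is at most
\[
\frac{\Delta}{1+e^{\eta S}}\le\Big|\frac Sn-\Delta\Big|+\frac1{\eta n},
\]
whose expectation is $O(1/\sqrt n)$ uniformly over the pair.

For the last claim, consider the constant hypotheses $0$ and $a=\min\{1,1/(4\ov\kappa),1/(\eta n)\}$. Their total losses differ by at most $1/\eta$, so each has weight at least $1/(1+e)>1/4$. Since $r_x'\le-1/2$ on $[0,a]$, we get $R_n(\eta,2)\ge a/8$. Use this bound for $\eta<\eta_0$ and Lemma \ref{lem:slow} for $\eta\ge\eta_0$. It follows that $\liminf_nn\inf_\eta R_n(\eta,2)\ge1/(8\eta_0)$, and $\eta_0$ is arbitrary. \qed
\end{proof}

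Lemma \ref{lem:slow} also shows that the range of $\eta$ in Theorem \ref{thm:main} has the right order in $\tau$. If the observation is redrawn with probability $\theta$ at each step and kept otherwise, then $\tau\le\lceil5/\theta\rceil$ and $\sigma^2(f)=(2/\theta-1)\|f\|^2$ for centered $f$. So the fast rate is lost once $\eta>C\ov\kappa/\tau$.

The next example shows that case (ii) occurs, and that on infinite classes even consistency can fail. Its prior is in the spirit of the IID classification example of Gr\"unwald and Langford \cite{gl}.

\begin{proposition}\label{prop:incons}
There is a V-geometrically ergodic chain, satisfying (A) and (B) for the $L_1$-loss, with the following property. For every $\alpha\in(0,1)$ there are a countable $\mc H$ and a prior $\mu$ such that $\liminf_nl(\ov h_n)>\gamma^*$ almost surely.
\end{proposition}

\begin{proof}
The observation is $(L,j,u)$, where $1\le j\le L$ are integers and $u\in[0,1)$. While $j<L$, the chain only increases $j$ by one. When $j=L$, it starts a new sojourn with $j=1$, a uniform $u$, and a length $L$ drawn with probability $2^{-L}$. After the first sojourn, new ones start at the successes of fair coin tosses. So the chain is V-geometrically ergodic with $V=2^{(L-j)/2}$ and $\rho=2^{-1/2}$. The $Y_i$ are IID uniform on $[0,1]$ and independent of the observations, so $r_x(a)=(a-\frac12)^2+\frac14$.

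Fix an integer $L_0>48/\eta$ and give $h_0\equiv3/4$ prior mass $1/2$. For each $k\ge1$, divide $[0,1)$ into $8k$ equal cells, and let $A$ range over the unions of $2k$ cells. Let $h_{k,A}$ equal $3/4$ when $L\ne L_0$. When $L=L_0$, let it equal $1/2$ for $u\in A$ and $1$ otherwise. Spread prior mass $1/(2k(k+1))$ uniformly over these hypotheses.

Let $M_n\le n$ be the number of sojourns of length $L_0$ that meet the sample. It grows linearly almost surely. For $k=n$, at least a fraction $8^{-M_n}$ of the sets $A$ contain the values of $u$ of all these sojourns. The total loss of each such $h_{n,A}$ is below that of $h_0$ by $(1/16+o(1))L_0M_n$. Since $\eta L_0/16>3>\ln8$, we get $\nu_n(\{h_0\})\to0$.

Every other hypothesis has average $7/8$ on $\{L=L_0\}$ and agrees with $h_0$ elsewhere. By Jensen's inequality, $\liminf_nl(\ov h_n)-l(h_0)\ge\frac5{64}\Prob(L=L_0)>0$. Finally, $\gamma^*\le l(h_0)$. \qed
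\end{proof}

Without a gap, the fast rate can still be approached by letting $\alpha$ tend to $1$. Ordinary blocking suffices for this.

\begin{proposition}\label{prop:tuned}
There is an absolute constant $c_1>0$ such that, under (A), for every integer $k\ge1$ and every $\eta\le c_1\kappa/k$, the bound of Theorem \ref{thm:main} holds with the additional term $C\beta(k)$. No spectral gap is required.
\end{proposition}

\begin{proof}
Subtracting $\ell(0,y)$, we may assume $|\ell|\le1$. Fix $i$ and let $\phi(h)=l(h)-\ell(h(X_i),Y_i)$. Let $\wt\nu$ omit the examples $j$ with $|j-i|<k$, and let $\nu^\circ$ omit those with $|j-i|<2k$.

For any $j$, the joint law of $Z_j$ and $(Z_t)_{|t-j|\ge k}$ differs from the product law by at most $3\beta(k)$ on every event. Hence $\E\int\phi\,d\wt\nu\le C\beta(k)$, and for $|j-i|<k$,
\[
\E\iint|h(X_j)-g(X_j)|^2\,d\nu^\circ d\nu^\circ\le2\,\E W(\nu^\circ)+3\beta(k).
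\]
By Lemma \ref{lem:tilt} and \eqref{eq:crude}, $\int\phi\,d\nu_n-\int\phi\,d\wt\nu$ is at most
\[
\frac\eta2e^{8\eta k}\sum_{|j-i|<k}\iint\big(\|h-g\|+|h(X_i)-g(X_i)|\big)\,|h(X_j)-g(X_j)|\,d\nu^\circ d\nu^\circ.
\]
For $\eta k\le1$, the Cauchy--Schwarz inequality and \eqref{eq:crude} now give $\E\int\phi\,d\nu_n\le C\eta k\,\E W(\nu_n)+C\beta(k)$. Average over $i$ and conclude as in Theorem \ref{thm:main}. \qed
\end{proof}

Take $k=\lceil\ln(\gamma Bn)/\ln(1/\rho)\rceil$ and $\eta=c_1\kappa/k$. Then every V-geometrically ergodic chain admits the rate $O(\ln n\ln N/n)$.

\section{Robustness Bound for BWA Algorithm}\label{sec:robust}
In this section the loss is the $L_1$-loss. As in \cite{chd}, the algorithm receives $Y_i+\xi_i$ in place of $Y_i$, where $|\xi_i|\le\Xi/2$, and it is evaluated on clean data.

We call the noise \emph{local} if $\xi_i=\xi_i(Z_i,\Omega)$, where $\Omega$ is a random element independent of the chain. Local noise may be biased, may depend on the current example, and may vary arbitrarily with time.

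\begin{theorem}\label{thm:robust}
Under the assumptions of Theorem \ref{thm:main}, with local noise of range $\Xi$,
\[
\E\,l(\ov h_n)\le\inf_\nu\left\{\int l\,d\nu+\frac{\KL(\nu\|\mu)}{\eta n}\right\}+\Xi.
\]
\end{theorem}

\begin{proof}
Condition on $\Omega$ and apply Lemma \ref{lem:gap} to $\ell_i(h,z)=|h(x)-y-\xi_i(z,\Omega)|$. The function $\wt l=\frac1n\sum_il_i$ satisfies $|\wt l-l|\le\Xi/2$. As in the proof of Theorem \ref{thm:main}, for every fixed $\nu$,
\[
\E\,l(\ov h_n)\le\E\int\wt l\,d\nu_n-\kappa\,\E W(\nu_n)+\frac\Xi2\le\int\wt l\,d\nu+\frac{\KL(\nu\|\mu)}{\eta n}+\frac\Xi2.
\]
Replacing $\wt l$ by $l$ costs another $\Xi/2$. \qed
\end{proof}

The slower bound of \cite{chd} holds for arbitrary bounded noise. The fast bound does not, because noise that sees the sample can remove the near ties from which averaging gains.

\begin{proposition}
Let the $Y_i$ be IID uniform on $[0,1]$ and fix $\eta>0$. There is $c>0$ such that, for all large $n$, some pair of constant hypotheses with the uniform prior and some noise of range $\Xi=10\ln n/(\eta n)$ give $\E\,l(\ov h_n)-\min_{\mc H}l\ge c/\sqrt n$.
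\end{proposition}

\begin{proof}
Let $g=1/4+1/\sqrt n$ and $h=3/4$. Then $\Delta=l(h)-l(g)=1/(2\sqrt n)-1/n$. Let $S=\sum_i(|h-Y_i|-|g-Y_i|)$. By the central limit theorem, $\Prob(S\le0)$ has a positive limit.

Set all $\xi_i$ to $\Xi/2$ if $S\le0$, and to $-\Xi/2$ otherwise. Each summand of $S$ is nonincreasing in $Y_i$, with slope $-2$ on $[g,h]$. With probability $1-O(1/n)$, at least $n/10$ targets lie in $[0.4,0.6]$. The noise then moves $S$ away from $0$ by at least $n\Xi/10$, so the hypothesis with the larger training loss has weight at most $1/n$. Hence the expected excess loss is $\Delta\,\Prob(S\le0)+O(1/n)$. \qed
\end{proof}

The quantity $\Delta\,\Prob(S\le0)$ is also the expected excess loss of ERM on the clean data. So this example exhibits the separation between ERM and Corollary \ref{cor:main} as well.

\section{Applications to other Settings}
\subsection{Squared Loss, Classification and Target Hypotheses}
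For targets in $[0,1]$, the loss $\frac12(a-y)^2$ is $1$-Lipschitz and satisfies (A) with $\kappa=1/2$ for every distribution. When $Y_i\equiv1$, it also satisfies (B) with $\ov\kappa=1/2$. Theorems \ref{thm:main} and \ref{thm:dichotomy} therefore answer the Markov version of the question in \cite{lm}.

\begin{corollary}
Let $(X_i)$ be a stationary V-geometrically ergodic Markov chain and consider the squared loss. The following are equivalent.
\begin{enumerate}
\item[(i)] The chain has a spectral gap.
\item[(ii)] There are $\eta>0$ and $M<\infty$ such that $R_n(\eta,N)\le M\ln N/n$ for all $n$, all $N$, and all kernels that generate conditionally independent targets in $[0,1]$.
\end{enumerate}
\end{corollary}

With $h^*(x)=\E[Y_1\mid X_1=x]$ and $\eta\le c_0/(2\tau)$, Theorem \ref{thm:main} reads
\[
\E\|\ov h_n-h^*\|^2\le\inf_\nu\left\{\int\|h-h^*\|^2\,\nu(dh)+\frac{2\,\KL(\nu\|\mu)}{\eta n}\right\}.
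\]
This covers the estimation of class probabilities from binary labels, and the learning of a deterministic target $Y_i=h^*(X_i)$. In neither case does $h^*$ have to belong to $\mc H$.

\subsection{Forecasting from Past Values}
Let $(S_i)$ be a stationary chain with decorrelation time $\tau$. Suppose that we predict a function of $S_i$ from the $d$ preceding states. The windows $Z_i=(S_{i-d},\dots,S_i)$ form a Markov chain, which is usually not reversible.

By the Markov property, $Z_0$ and $Z_{k+d}$ depend on each other only through $S_0$ and $S_k$. So the window chain has decorrelation time at most $\tau+d$. For the squared loss with targets in $[0,1]$, Corollary \ref{cor:main} then gives expected excess stationary loss $C(\tau+d)\ln N/n$ against the best of any $N$ forecasting rules.

\section{Conclusion}
On V-geometrically ergodic data, the spectral gap decides whether the BWA algorithm keeps its advantage over ERM. With a gap, a constant $\alpha$ gives a sharp oracle inequality on every hypothesis space, and the rate is minimax optimal. Without one, a constant $\alpha$ has the slow rate on two hypotheses and may be inconsistent on countably many.

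Our admissible learning rate depends on both $\lambda$ and $\beta$, while the obstruction in Lemma \ref{lem:slow} depends only on asymptotic variances. We do not know whether the size of the spectral gap alone determines an admissible learning rate for all hypothesis spaces.

\end{document}
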